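# Minimax Certificates for Safe Distributionally Robust Feature Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor system is often built once and then retrained by users whose input distributions differ from the developer's. *Safe distributionally robust feature selection (safe-DRFS)* looks for features that no $L_1$-regularized model selects when each instance weight may move by at most $\delta$. Hanada et al. (2026) find such features through an upper bound on their worst-case dual scores. We replace that bound by the value of a convex minimax problem, which is safe and never larger for every loss they allow. On nondegenerate data, the overestimate falls from $\Omega(\sqrt\delta)$ to $O(\delta^2)$. If there are also no ties among instance influences, it is exactly zero for all small $\delta$. For the squared loss, on every dataset and for every $\delta\in(0,1)$, we obtain in polynomial time an overestimate of at most $\frac12\bigl(\sqrt{(1+\delta)/(1-\delta)}-1\bigr)$ times the feature norm times the largest norm of a weighted dual solution. We prove that no polynomial-time method achieves a smaller constant unless $\mathrm P=\mathrm{NP}$.

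## 1. Introduction

A model is seldom used in exactly the environment where it was developed. *Distributionally robust (DR) learning* deals with this by giving guarantees over a set of possible environments. When users retrain the model, the guarantee must cover every model that retraining can produce.

In this work, we study the DR feature selection problem of Hanada et al. (2026). A developer decides which sensors to install, and each user then fits a sparse model under *covariate shift* (Shimodaira, 2000). A sensor can be omitted if no admissible user would select it. The main theorem of Hanada et al. (2026, Theorem 3.2) gives a sufficient condition for this. It does not say how conservative the condition is, or how well an efficient method could do.

Our key idea is to combine the optimality conditions of the retrained model using Lagrange multipliers that are shared by all environments. For fixed multipliers, the worst environment can be found exactly. Finding the best multipliers is then a convex problem. We call the resulting method *minimax-DRFS*.

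### Related Works

**Distributionally robust learning.** Safe screening under uncertain weights was developed by Hanada et al. (2024a;b; 2026). The last of these gives the best bound we know of for the present problem. Swaroop et al. (2025) study DR feature selection without safety certificates. A related line of work concerns the sensitivity of least squares to reweighting or deletion (Leamer, 1984; Moitra & Rohatgi, 2022; Freund & Hopkins, 2023). Broderick et al. (2020) approximate the worst deletion by ranking instance influences. Our small-shift analysis uses the same ranking idea and certifies that it finds the worst weights.

**Safe screening.** Safe screening originates with El Ghaoui et al. (2012). The DR rules above rely on the duality gap ball (Ndiaye et al., 2017). For a single fixed problem, smaller regions follow from variational inequalities (Liu et al., 2014) and refined Fenchel–Young inequalities (Tran et al., 2023). We use the variational inequality of Liu et al. and optimize its test point against all weights at once.

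**Hardness of approximation.** Our lower bound uses the polytope of consistent prover strategies from Feige & Lovász (1992) and Bellare & Rogaway (1995). Its embedding into functions of independent variables follows the approach of Guruswami et al. (2016) and Briët et al. (2015).

### Main Contributions

We make three contributions. First, we derive a convex minimax bound and a linear-time closed-form bound, both of which dominate the bound of Hanada et al. (2026). Second, we compare the minimax bound with the true worst case. We prove exactness for small shifts under nondegeneracy conditions, and an explicit error bound for the squared loss with no condition on the data. Finally, we prove a matching NP-hardness result for every rational $\delta\in(0,1)$.

## 2. Problem Setup

We adopt the two-phase setting of Hanada et al. (2026).

**Development phase.** The data are a matrix $X\in\mathbb R^{n\times d}$ with columns $x_{:j}$ and responses $y_1,\dots,y_n$, where $n\ge2$. Each loss $\ell_i(t):=\ell(y_i,t)$ is twice continuously differentiable with $0\le\ell_i''\le\nu$. Examples are the squared loss $(t-y_i)^2$ with $\nu=2$ and the logistic loss $\log(1+e^{-y_it})$ with $\nu=1/4$. We write $g_i:=-\ell_i'$, and $\ell_i^*$ is the convex conjugate of $\ell_i$. For $\lambda>0$ and positive weights $w$, let

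$$
\mathcal P^{(w)}(b,b_0):=\sum_{i\in[n]}w_i\,\ell_i\bigl((Xb)_i+b_0\bigr)+\lambda\|b\|_1 .
$$

The developer computes a minimizer $(b^*,b_0^*)$ for $w=\mathbf 1$. Its support is $\mathcal S$, its fitted values are $z^*:=Xb^*+b_0^*\mathbf 1$, and its dual solution is $a_i:=g_i(z_i^*)$.

**Deployment phase.** A user minimizes $\mathcal P^{(w)}$ for importance weights in

$$
\mathcal W_\delta:=\{w\in[1-\delta,1+\delta]^n:\ \mathbf 1^\top w=n\},\qquad 0<\delta<1 .
$$

We assume that minimizers exist. They need not be unique.

**DR feature subset.** Let $\mathcal S_{\rm DR}$ be the union of the supports of all minimizers over all $w\in\mathcal W_\delta$. A rule is *safe* if it never removes an element of $\mathcal S_{\rm DR}$.

## 3. Proposed Method: Minimax-DRFS

### 3.1. Sparseness Conditions

Given $(b,b_0)$, put $z=Xb+b_0\mathbf 1$ and $u_i=w_ig_i(z_i)$. The subgradient conditions say that $(b,b_0)$ minimizes $\mathcal P^{(w)}$ if and only if

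$$
u\in\mathcal F:=\{v:\|X^\top v\|_\infty\le\lambda,\ \mathbf 1^\top v=0\}
\quad\text{and}\quad z^\top u=\lambda\|b\|_1. \tag{1}
$$

All minimizers give the same $u$, because the dual objective is strongly concave. We denote this weighted dual solution by $u^{(w)}$, so that $u^{(\mathbf 1)}=a$. By (1) and Hölder's inequality,

$$
z^\top(u^{(w)}-v)\ge0\qquad\text{for all }v\in\mathcal F. \tag{2}
$$

Condition (1) also forces $b_j=0$ whenever $|x_{:j}^\top u^{(w)}|<\lambda$. The quantity to be bounded is therefore the *worst-case score*

$$
T_j:=\max\{T(x_{:j}),T(-x_{:j})\},\qquad T(x):=\sup_{w\in\mathcal W_\delta}x^\top u^{(w)} .
$$

If $T_j<\lambda$, then $j\notin\mathcal S_{\rm DR}$.

For $q\in(0,1]$, let $\rho_i:=\ell_i(z_i^*)+\max_\pm\ell_i^*\bigl(-qa_i/(1\pm\delta)\bigr)$. Call $q$ *admissible* if every $\rho_i$ is finite. Theorem 3.2 of Hanada et al. (2026) bounds $T_j$ by

$$
\widehat{\rm UB}_j(q):=q|x_{:j}^\top a|+\sqrt{\frac{2\nu}{1-\delta}\Bigl(\max_{w\in\mathcal W_\delta}\sum_iw_i^2x_{ij}^2\Bigr)\Bigl(\max_{w\in\mathcal W_\delta}\rho^\top w+\lambda\|b^*\|_1\Bigr)} .
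$$

They take $q=1$ for the squared loss and $q=1-\delta$ for the logistic loss.

### 3.2. Safe Screening by Certificates

A *certificate* is a tuple $\theta=(\mu,p,\gamma,\gamma_0)\in\mathbb R\times\mathbb R^n\times\mathbb R^d\times\mathbb R$ satisfying

$$
\mu\ge0,\qquad\|X^\top p\|_\infty\le\lambda\mu,\qquad\mathbf 1^\top p=0 .
$$

Certificates form a polyhedral cone $\Theta$ that does not depend on $w$. For $x\in\mathbb R^n$, put $r:=x-X\gamma-\gamma_0\mathbf 1$ and define

$$
\phi_i(w_i):=\sup_{t\in\mathbb R}\bigl\{(r_i+\mu t)\,w_ig_i(t)-p_it\bigr\},\qquad
H(x,\theta,w):=\lambda\|\gamma\|_1+\sum_{i\in[n]}\phi_i(w_i).
$$

**Theorem 3.1.** *For all $x\in\mathbb R^n$, $\theta\in\Theta$ and $w\in\mathcal W_\delta$, we have $x^\top u^{(w)}\le H(x,\theta,w)$. The function $H$ is convex in $\theta$ for fixed $w$, and convex in $w$ for fixed $\theta$. Its maximum over $\mathcal W_\delta$ can be computed in $O(n)$ operations from the values $\phi_i(1)$ and $\phi_i(1\pm\delta)$.*

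Appendix A.2 contains the proof. For the squared loss and $\mu>0$, maximizing a quadratic gives

$$
\phi_i(w_i)=\frac{w_i}{2\mu}\Bigl(r_i+\mu y_i+\frac{p_i}{2w_i}\Bigr)^2-p_iy_i . \tag{3}
$$

For the logistic loss, the substitution $s=y_ig_i(t)$ gives

$$
\phi_i(w_i)=\sup_{0<s<1}\Bigl\{w_iy_ir_is+(\mu w_is-y_ip_i)\log\frac{1-s}{s}\Bigr\}.
$$

This is a concave maximization if $0\le y_ip_i\le\mu w_i$, and its value is $+\infty$ otherwise.

### 3.3. Distributionally Robust Sparseness Conditions

Our *minimax bound* is

$$
{\rm MB}_j:=\max\{B(x_{:j}),B(-x_{:j})\},\qquad B(x):=\inf_{\theta\in\Theta}\ \max_{w\in\mathcal W_\delta}H(x,\theta,w).
$$

By Theorem 3.1, $B(x)$ is the value of a convex program. Every feasible $\theta$ gives a valid bound, so stopping the solver early does not affect safety.

We also define the *closed-form bound*

$$
{\rm CB}_j(q):=q|x_{:j}^\top a|+\sqrt{2\nu N_jG_q},
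$$

where

$$
N_j:=\max_{w\in\mathcal W_\delta}\sum_iw_ix_{ij}^2,\qquad
G_q:=\lambda\|b^*\|_1+\max_{w\in\mathcal W_\delta}\sum_iw_i\Bigl[\ell_i(z_i^*)+\ell_i^*\Bigl(-\frac{qa_i}{w_i}\Bigr)\Bigr].
$$

Both objectives are separable and convex in $w$, the second being a sum of perspective functions. By Lemma A.1, ${\rm CB}_j(q)$ costs $O(n)$ operations per feature.

We call the development fit *nondegenerate* if the following hold.

- Each $\ell_i$ is $C^3$ with $\ell_i''>0$, as is true for the squared and logistic losses.
- The vectors $\mathbf 1$ and $x_{:k}$, $k\in\mathcal S$, are linearly independent.
- $|x_{:k}^\top a|<\lambda$ for all $k\notin\mathcal S$.

In this case, regress $x_{:j}$ on $\mathbf 1$ and $(x_{:k})_{k\in\mathcal S}$ by least squares with weights $\ell_i''(z_i^*)$, and let $e$ be the residual. The numbers $\iota_i:=e_ia_i$ are the *influences* of the instances on feature $j$.

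**Theorem 3.2 (Main theorem).** *Let $j\in[d]$.*

**(a) Safety and dominance.** *For every loss as in Section 2, every $\delta\in(0,1)$ and every admissible $q$,*

$$
T_j\le{\rm MB}_j\le{\rm CB}_j(q)\le\widehat{\rm UB}_j(q).
$$

*In particular, ${\rm MB}_j<\lambda$ implies $j\notin\mathcal S_{\rm DR}$.*

**(b) Accuracy on every dataset.** *For the squared loss and any $\delta\in(0,1)$, let*

$$
\kappa:=\sqrt{\frac{1+\delta}{1-\delta}},\qquad C(\delta):=\frac{\kappa-1}{2},\qquad R:=\sup_{w\in\mathcal W_\delta}\|u^{(w)}\|_2 .
$$

*Then $\|a\|_2\le R\le(1+\delta\kappa)\|a\|_2$ and*

$$
{\rm MB}_j\le T_j+C(\delta)\,\|x_{:j}\|_2\,R. \tag{4}
$$

*For rational input, certificates whose values are at most the right-hand side of (4) plus $\varepsilon$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$.*

**(c) Exactness for small shifts.** *Fix a dataset with a nondegenerate fit. As $\delta\to0$,*

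$$
{\rm MB}_j-T_j=O(\delta^2),\qquad{\rm CB}_j(1)-T_j=O(\delta).
$$

*If the influences $\iota_1,\dots,\iota_n$ are distinct, there is $\delta_0>0$ such that ${\rm MB}_j=T_j$ for all $\delta\le\delta_0$. In contrast, $\widehat{\rm UB}_j(q)-T_j=\Omega(\sqrt\delta)$ whenever $b^*\ne0$, $x_{:j}\ne0$ and $q\ge1-\delta$.*

The proof is in Appendices A.3–A.5. In use, one would first apply ${\rm CB}_j$ to all features and solve the convex programs only for those that remain.

### 3.4. Optimality among Polynomial-Time Methods

By (4), minimax-DRFS removes every feature with $T_j+C(\delta)\|x_{:j}\|_2R<\lambda$. The constant in this guarantee is the best possible.

**Theorem 3.3.** *Fix a rational $\delta\in(0,1)$ and $0\le c<C(\delta)$. Given rational $X,y,\lambda$ and an index $j$, it is NP-hard to distinguish the following two cases for the squared loss:*

1. *For some $w\in\mathcal W_\delta$, every minimizer of $\mathcal P^{(w)}$ has $b_j\ne0$.*
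2. *$T_j+c\,\|x_{:j}\|_2R<\lambda$.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no safe polynomial-time rule removes all features of the second kind. In particular, no polynomial-time algorithm always returns a number in $[T_j,\ T_j+c\|x_{:j}\|_2R]$.*

The proof is in Appendices A.6–A.7. The theorem covers methods that use other safe regions, stronger relaxations, or polynomially many refits.

## 4. Numerical Example

We compare the bounds on an instance that can be solved by hand. Take the squared loss with $n=4$, $d=2$ and $\lambda=4$, and set

$$
x_{:1}=(1,1,-1,-1)^\top,\quad\xi=(1,-1,1,-1)^\top,\quad x_{:2}=\tfrac45x_{:1}+\tfrac35\xi,\quad y=\tfrac32x_{:1}.
$$

Then $b^*=(1,0)^\top$, and some user needs feature 2 whenever $\delta>1/3$. Appendix B derives the following values.

| Bound | Value for $\delta\le1/3$ | Removes feature 2 |
|---|---|---|
| $\widehat{\rm UB}_2(1)$ | at least $3.2+8\sqrt\delta$ | only if $\delta<0.01$ |
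| ${\rm CB}_2(1)$ | $3.2+4\delta\sqrt{(1+0.96\delta)/(1-\delta^2)}$ | up to $\delta\approx0.18$ |
| ${\rm MB}_2$ | $3.2+2.4\delta$, equal to $T_2$ | for all $\delta<1/3$ |

Here the minimax bound is exact up to the shift at which the feature becomes necessary.

## 5. Conclusions and Future Works

We gave a safe DR screening bound that dominates the previous one and is exact for small shifts on nondegenerate data without ties. For the squared loss, its worst-case error in units of $\|x_{:j}\|_2R$ is optimal among polynomial-time methods unless $\mathrm P=\mathrm{NP}$.

Several questions remain. The sharp constant and the running-time guarantee are proved only for the squared loss. The threshold $\delta_0$ depends on the data and is not made explicit. Our hard instances have unstandardized columns and two very large responses, so better constants may be possible on restricted data. Finally, we have not evaluated the method on benchmark datasets.

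## Impact Statement

This work is theoretical. Its guarantees concern reweightings of the given data within $\mathcal W_\delta$ and should not be read as covering other kinds of shift.

## References

- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- Bellare, M. and Rogaway, P. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.
- Briët, J., Regev, O., and Saket, R. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
- Broderick, T., Giordano, R., and Meager, R. An automatic finite-sample robustness metric. arXiv:2011.14999, 2020.
- El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination for the lasso and sparse supervised learning problems. *Pacific J. Optimization*, 2012.
- Feige, U. and Lovász, L. Two-prover one-round proof systems: their power and their problems. *STOC*, 1992.
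- Freund, D. and Hopkins, S. B. Towards practical robustness auditing for linear regression. arXiv:2307.16315, 2023.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- Hanada, H., et al. Distributionally robust safe screening. arXiv:2404.16328, 2024a.
- Hanada, H., et al. Distributionally robust safe sample elimination under covariate shift. arXiv:2406.05964, 2024b.
- Hanada, H., Akahane, S., Hashimoto, N., Takeno, S., and Takeuchi, I. Safe distributionally robust feature selection under covariate shift. arXiv:2603.16062, 2026.
- Leamer, E. E. Global sensitivity results for generalized least squares estimates. *JASA*, 1984.
- Liu, J., Zhao, Z., Wang, J., and Ye, J. Safe screening with variational inequalities and its application to lasso. *ICML*, 2014.
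- Moitra, A. and Rohatgi, D. Provably auditing ordinary least squares in low dimensions. arXiv:2205.14284, 2022.
- Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. *J. ACM*, 2010.
- Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. Gap safe screening rules for sparsity enforcing penalties. *JMLR*, 2017.
- Raz, R. A parallel repetition theorem. *SIAM J. Computing*, 1998.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Shimodaira, H. Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statistical Planning and Inference*, 2000.
- Shisha, O. and Mond, B. Bounds on differences of means. In *Inequalities*. Academic Press, 1967.
- Sion, M. On general minimax theorems. *Pacific J. Mathematics*, 1958.
- Swaroop, M., Krishnamurti, T., and Wilder, B. Distributionally robust feature selection. *NeurIPS*, 2025.
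- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. One to beat them all: "RYU", a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.

## A. Proofs for the Proposed Method

Throughout, $\|\cdot\|$ is the Euclidean norm.

### A.1. Lemmas to be Used

**Lemma A.1.** *Let $f_1,\dots,f_n:[1-\delta,1+\delta]\to\mathbb R\cup\{+\infty\}$ be convex. Then $\max_{w\in\mathcal W_\delta}\sum_if_i(w_i)$ can be computed in $O(n)$ operations from the values $f_i(1)$ and $f_i(1\pm\delta)$.*

*Proof.* The maximum is attained at a corner. The corners are the vectors with $k=\lfloor n/2\rfloor$ entries $1+\delta$, with $k$ entries $1-\delta$, and with one entry $1$ if $n$ is odd (Hanada et al., 2026, Appendix A.5). If some $f_i(1\pm\delta)$ is infinite, so is the maximum.

Otherwise let $\Delta_i=f_i(1+\delta)-f_i(1-\delta)$. For even $n$, the maximum is $\sum_if_i(1-\delta)$ plus the sum of the $k$ largest $\Delta_i$. For odd $n$, choosing the entry equal to $1$ adds the term

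$$
\max_i\{f_i(1)-f_i(1-\delta)-(\Delta_i-\operatorname{median}\Delta)_+\}.
$$

Linear-time selection computes these quantities. ∎

**Lemma A.2** (Sion, 1958). *Let $U$ be convex and $V$ compact and convex, both nonempty. Let $f:U\times V\to\mathbb R$ be continuous, concave in its first argument and convex in its second. Then $\min_V\sup_Uf=\sup_U\min_Vf$.*

**Lemma A.3** (Rockafellar, 1970, Theorem 28.2, applied to the linear constraints of $\mathcal F$). *If $f:\mathbb R^n\to\mathbb R$ is concave and bounded above on $\mathcal F$, there are $\gamma,\gamma_0$ with*

$$
\lambda\|\gamma\|_1+\sup_{u\in\mathbb R^n}\{f(u)-(X\gamma+\gamma_0\mathbf 1)^\top u\}\le\sup_{\mathcal F}f .
$$

A *Label Cover* instance consists of a bi-regular bipartite graph $(V_1,V_2,E)$ and maps $\pi_{lm}:\Sigma_1\to\Sigma_2$ for $(l,m)\in E$. A labeling $(k_l)_{l\in V_1},(k_m)_{m\in V_2}$ satisfies the edge $(l,m)$ if $\pi_{lm}(k_l)=k_m$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

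**Lemma A.4** (Arora et al., 1998; Raz, 1998; see also Moshkovitz & Raz, 2010). *For every $\varepsilon\in(0,1)$, there are finite alphabets $\Sigma_1,\Sigma_2$ for which it is NP-hard to distinguish value $1$ from value at most $\varepsilon$.*

### A.2. Proof of the Certificate Bound (Theorem 3.1)

Let $(b,b_0)$ minimize $\mathcal P^{(w)}$, with fitted values $z$, and let $u=u^{(w)}$. By (1),

$$
x^\top u=r^\top u+\gamma^\top X^\top u\le r^\top u+\lambda\|\gamma\|_1,
\qquad
\mu z^\top u-p^\top z=\mu\lambda\|b\|_1-b^\top X^\top p\ge0 .
$$

Adding the nonnegative quantity to the right-hand side of the first inequality gives

$$
x^\top u\le\lambda\|\gamma\|_1+\sum_i\bigl[(r_i+\mu z_i)w_ig_i(z_i)-p_iz_i\bigr]\le H(x,\theta,w).
$$

Each $\phi_i$ is a supremum of functions that are affine in $\theta$ for fixed $w_i$ and affine in $w_i$ for fixed $\theta$. This gives both convexity claims. Lemma A.1 gives the last claim. ∎

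### A.3. Proof of Dominance (Theorem 3.2(a))

Theorem 3.1 gives $T_j\le{\rm MB}_j$.

For the second inequality, let $x=\pm x_{:j}$ and $\mu>0$. Take $\theta=(\mu,\mu qa,\mu b^*,\mu b_0^*)\in\Theta$, so that $r=x-\mu z^*$. Fix $i$ and $t$, and write $\alpha=g_i(t)$ and $u=w_i\alpha$. Since $\ell_i'$ is $\nu$-Lipschitz, $\ell_i^*$ is $(1/\nu)$-strongly convex. Also $t\in\partial\ell_i^*(-\alpha)$. Hence

$$
\ell_i^*\Bigl(-\frac{qa_i}{w_i}\Bigr)\ge\ell_i^*(-\alpha)+t\Bigl(\alpha-\frac{qa_i}{w_i}\Bigr)+\frac1{2\nu}\Bigl(\alpha-\frac{qa_i}{w_i}\Bigr)^2 .
$$

Add the Fenchel–Young inequality $\ell_i(z_i^*)+\ell_i^*(-\alpha)\ge-\alpha z_i^*$ and multiply by $w_i$. With $\Gamma_i:=w_i[\ell_i(z_i^*)+\ell_i^*(-qa_i/w_i)]$, we obtain

$$
t(u-qa_i)-z_i^*u\le\Gamma_i-\frac{(u-qa_i)^2}{2\nu w_i}.
$$

The expression maximized in $\phi_i$ is $x_iu+\mu[t(u-qa_i)-z_i^*u]$. Maximizing the resulting quadratic in $u$ gives

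$$
\phi_i(w_i)\le qx_ia_i+\mu\Gamma_i+\frac{\nu w_ix_i^2}{2\mu}.
$$

Fenchel–Young also gives $\Gamma_i\ge-qa_iz_i^*$, so $G_q\ge(1-q)\lambda\|b^*\|_1\ge0$. Therefore

$$
B(x)\le qx^\top a+\inf_{\mu>0}\Bigl\{\mu G_q+\frac{\nu N_j}{2\mu}\Bigr\}=qx^\top a+\sqrt{2\nu N_jG_q}. \tag{5}
$$

The third inequality follows from $w_i\le w_i^2/(1-\delta)$ and from $\Gamma_i\le w_i\rho_i$, which holds by convexity of $\ell_i^*$. ∎

### A.4. Proof of Uniform Accuracy (Theorem 3.2(b))

For the squared loss, $u_i=w_ig_i(t)$ is equivalent to $t=y_i-u_i/(2w_i)$.

**Bound on $R$.** Clearly $R\ge\|a\|$. Let $u=u^{(w)}$. Applying (2) at $w$ and at $\mathbf 1$ gives $(z-z^*)^\top(u-a)\ge0$, that is,

$$
\sum_i\frac{(u_i-a_i)^2}{w_i}\le\sum_i\frac{(w_i-1)a_i(u_i-a_i)}{w_i}.
$$

By Cauchy–Schwarz, the left-hand side is at most $\delta^2\sum_ia_i^2/w_i$. Hence $\|u-a\|\le\delta\kappa\|a\|$, which proves the bound on $R$.

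If $x_{:j}=0$, the zero certificate proves (4). If $a=0$, then $b^*=0$ by (1), and $G_1=0$. The certificate of Appendix A.3 with $q=1$ and large $\mu$ then proves all claims. From now on, let $x=\pm x_{:j}\ne0$ and $R>0$.

**A concave–convex majorant.** For $s\in[1-\delta,1+\delta]$, define

$$
\omega(s):=\frac{2-s}{1-\delta^2}-\frac1s .
$$

This is the gap between $1/s$ and its secant, so $\omega\ge0$. Its maximum is attained at $s=\sqrt{1-\delta^2}$ and equals

$$
\bar\omega:=\bigl((1-\delta)^{-1/2}-(1+\delta)^{-1/2}\bigr)^2,
$$

the constant of Shisha & Mond (1967). Note that $C(\delta)=\frac12\sqrt{(1+\delta)\bar\omega}$. Define

$$
\begin{aligned}
J(u,w;v)&:=\sum_i\Bigl[\Bigl(y_i-\frac{u_i}{2w_i}\Bigr)(u_i-v_i)+\frac{\omega(w_i)v_i^2}{8}\Bigr]\\
&\phantom{:}=\sum_i\Bigl[y_i(u_i-v_i)-\frac{(u_i-v_i/2)^2}{2w_i}+\frac{(2-w_i)v_i^2}{8(1-\delta^2)}\Bigr].
\end{aligned}
$$

The first line shows that $J$ is convex in $v$. The second shows that it is jointly concave in $(u,w)$.

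**A test point for each $w$.** Fix $(u,w)\in\mathcal F\times\mathcal W_\delta$ and choose $v=u^{(w)}$. By (2),

$$
\sum_i\Bigl(y_i-\frac{v_i}{2w_i}\Bigr)(u_i-v_i)\le0,
\qquad\text{so}\qquad
J(u,w;v)\le-\sum_i\frac{(u_i-v_i)^2}{2w_i}+\frac{\bar\omega R^2}{8}.
$$

For $\mu>0$, we have $x_i(u_i-v_i)-\mu(u_i-v_i)^2/(2w_i)\le w_ix_i^2/(2\mu)$. Taking $\mu:=2\|x\|\sqrt{(1+\delta)/\bar\omega}\,/R$, we obtain

$$
x^\top u+\mu J(u,w;v)\le T(x)+\frac{(1+\delta)\|x\|^2}{2\mu}+\frac{\mu\bar\omega R^2}{8}
=T(x)+C(\delta)\|x\|R=:\Lambda. \tag{6}
$$

**One certificate for all $w$.** Every test point used above lies in the compact convex set $V=\mathcal F\cap\{v:\|v\|\le R\}$. By Lemma A.2, a single $v\in V$ satisfies $x^\top u+\mu J(u,w;v)\le\Lambda$ for all $(u,w)\in\mathcal F\times\mathcal W_\delta$.

For this $v$, let $f(u):=\max_{w\in\mathcal W_\delta}\{x^\top u+\mu J(u,w;v)\}$. This function is finite on $\mathbb R^n$, and it is concave by joint concavity of $J$. Lemma A.3 supplies $\gamma,\gamma_0$ such that

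$$
\lambda\|\gamma\|_1+r^\top u+\mu J(u,w;v)\le\Lambda\qquad\text{for all }u\in\mathbb R^n,\ w\in\mathcal W_\delta .
$$

Drop the nonnegative terms $\omega(w_i)v_i^2/8$, substitute $u_i=w_ig_i(t_i)$, and take the supremum over each $t_i$. This gives $H(x,\theta,w)\le\Lambda$ for all $w\in\mathcal W_\delta$, where $\theta=(\mu,\mu v,\gamma,\gamma_0)\in\Theta$. This proves (4).

**Running time.** The vector $a$ is the projection of $2y$ onto the rational polyhedron $\mathcal F$, so it has polynomial bit length. By the bounds on $R$, the numbers $\mu$, $1/\mu$, $\Lambda$ and $\|p\|\le\mu R$ are at most $2^{\rm poly}$ in absolute value. By (3), the inequality $H(x,\theta,\mathbf 1)\le\Lambda$ reads

$$
\lambda\|\gamma\|_1+\frac1{2\mu}\bigl\|x-X\gamma-\gamma_0\mathbf 1+\mu y+p/2\bigr\|^2\le\Lambda+p^\top y .
$$

This bounds first $\|\gamma\|_1$ and then $|\gamma_0|$ by $2^{\rm poly}$.

Thus, for a polynomial $L$ in the input length, our certificate lies in the rational polytope $\Theta\cap\{\mu\ge2^{-L},\ \|\theta\|_\infty\le2^L\}$. On this polytope, $\max_wH$ is convex and $2^{\rm poly}$-Lipschitz. Its value and a subgradient are computed exactly from (3) and Lemma A.1. The ellipsoid method therefore minimizes it to accuracy $\varepsilon$ in the stated time (Grötschel et al., 1988). ∎

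### A.5. Proof of Small-Shift Exactness (Theorem 3.2(c))

**Lemma A.5.** *Suppose that the fit is nondegenerate, and let $x=\pm x_{:j}$. There are $\delta_1,K>0$ with the following property. For all $\delta\le\delta_1$ and $w^\circ\in\mathcal W_\delta$, some $\theta\in\Theta$ satisfies*

$$
H(x,\theta,w)\le x^\top u^{(w^\circ)}+\iota^{\circ\top}(w-w^\circ)+K\|w-w^\circ\|^2\qquad\text{for all }w\in\mathcal W_\delta. \tag{7}
$$

*Here $\iota^\circ$ depends on $w^\circ$, changes sign with $x$, and tends to $\pm\iota$ as $w^\circ\to\mathbf 1$.*

*Proof.* The minimizer at $w=\mathbf 1$ is unique. Indeed, $a$ determines the fitted values because each $g_i$ is injective. It also confines the support to $\mathcal S$, and linear independence then determines the coefficients.

Hence $\mathcal P^{(\mathbf 1)}$ is strictly larger on any sphere around this minimizer than at the center. For a fixed sphere, the same holds for $\mathcal P^{(w^\circ)}$ when $w^\circ$ is near $\mathbf 1$. By convexity, all minimizers $(b^\circ,b_0^\circ)$ of $\mathcal P^{(w^\circ)}$ therefore tend to $(b^*,b_0^*)$ as $w^\circ\to\mathbf 1$.

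Let $z^\circ$ be their fitted values, and put $\alpha_i^\circ=g_i(z_i^\circ)$ and $u^\circ=u^{(w^\circ)}$. For small $\delta_1\le1/2$, there is $\varepsilon_0>0$ with

$$
|b_k^\circ|\ge\varepsilon_0\quad(k\in\mathcal S),\qquad|x_{:k}^\top u^\circ|\le\lambda-\varepsilon_0\quad(k\notin\mathcal S).
$$

In particular, $b^\circ$ has support $\mathcal S$. This and all later constants are independent of $\delta$ and $w^\circ$.

Let $D_i=w_i^\circ\ell_i''(z_i^\circ)$ and $D=\operatorname{diag}(D_i)$. Weighted least squares gives $x=X\zeta+\zeta_0\mathbf 1+e^\circ$, where $\zeta$ is supported on $\mathcal S$ and $De^\circ$ is orthogonal to $\mathbf 1$ and to all $x_{:k}$ with $k\in\mathcal S$. These quantities are bounded, and they are continuous at $w^\circ=\mathbf 1$. Set $\iota_i^\circ=e_i^\circ\alpha_i^\circ$ and

$$
p=\mu u^\circ-De^\circ,\qquad\gamma=\zeta+\mu b^\circ,\qquad\gamma_0=\zeta_0+\mu b_0^\circ .
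$$

We have $\mathbf 1^\top p=0$, and $|x_{:k}^\top p|=\lambda\mu$ for $k\in\mathcal S$. For $k\notin\mathcal S$, we have $|x_{:k}^\top p|\le\mu(\lambda-\varepsilon_0)+O(1)$. So for a large constant $\mu$, the tuple $\theta$ lies in $\Theta$, and $\gamma$ has the same signs as $b^\circ$. Then

$$
\lambda\|\gamma\|_1=\gamma^\top X^\top u^\circ=(x-e^\circ+\mu z^\circ)^\top u^\circ,\qquad p^\top z^\circ=\mu z^{\circ\top}u^\circ .
$$

Substituting $t=z_i^\circ+\tau$ in $\phi_i$ now gives $H(x,\theta,w)=x^\top u^\circ+\sum_i\sup_\tau E_i(\tau)$, where

$$
E_i(\tau)=(e_i^\circ+\mu\tau)\bigl(w_ig_i(z_i^\circ+\tau)-u_i^\circ\bigr)+D_ie_i^\circ\tau .
$$

Write $\epsilon_i=w_i-w_i^\circ$ and $\Delta=g_i(z_i^\circ+\tau)-\alpha_i^\circ$. Expanding,

$$
E_i(\tau)=\iota_i^\circ\epsilon_i+e_i^\circ(w_i^\circ\Delta+D_i\tau)+\mu w_i\tau\Delta+\epsilon_i(e_i^\circ\Delta+\mu\alpha_i^\circ\tau).
$$

Put $m(\tau)=\min\{\tau^2,|\tau|\}$. There are $K_1,k_1>0$, independent of $\mu$, with

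$$
|e_i^\circ(w_i^\circ\Delta+D_i\tau)|\le K_1m(\tau),\qquad\tau\Delta\le-k_1m(\tau).
$$

For $|\tau|\le1$, these follow from Taylor's theorem and $\ell_i''>0$. For $|\tau|>1$, they follow from $|\Delta|\le\nu|\tau|$ and the monotonicity of $g_i$.

Enlarge $\mu$ so that $\mu k_1/2\ge K_1+1$. Since $w_i\ge1/2$, there is a constant $K_2$ with

$$
E_i(\tau)\le\iota_i^\circ\epsilon_i-m(\tau)+K_2|\epsilon_i||\tau| .
$$

Decrease $\delta_1$ so that $2K_2\delta_1\le1$. The last two terms then sum to at most $0$ for $|\tau|>1$, and to at most $K_2^2\epsilon_i^2/4$ for $|\tau|\le1$. This proves (7). ∎

**The minimax bound.** Apply Lemma A.5 and Theorem 3.1 to both $x$ and $-x$. For all $w,w^\circ\in\mathcal W_\delta$, this gives

$$
\bigl|x^\top u^{(w)}-x^\top u^{(w^\circ)}-\iota^{\circ\top}(w-w^\circ)\bigr|\le K\|w-w^\circ\|^2 . \tag{8}
$$

So $x^\top u^{(w)}$ is continuous in $w$, and we may choose $w^\circ$ to maximize it. Applying (8) along segments from $w^\circ$ shows that $\iota^{\circ\top}(w-w^\circ)\le0$ on $\mathcal W_\delta$. By (7), $B(x)\le T(x)+4Kn\delta^2$.

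Now suppose that the influences are distinct. For small $\delta$, the entries of $\iota^\circ$ differ pairwise by at least a constant $\varepsilon_1>0$. Let $\bar\iota$ be their median, which for even $n$ is the mean of the middle two. Since $w^\circ$ maximizes $\iota^{\circ\top}w$, it equals $1+\delta$ above the median and $1-\delta$ below it. Using $\mathbf 1^\top(w-w^\circ)=0$, we get

$$
\iota^{\circ\top}(w-w^\circ)=-\sum_i|\iota_i^\circ-\bar\iota|\,|w_i-w_i^\circ|\le-\frac{\varepsilon_1}{2}\|w-w^\circ\|_1 .
$$

For odd $n$, the last step uses that the middle coordinate carries at most half of the $\ell_1$ norm of a zero-sum vector. Finally, $\|w-w^\circ\|^2\le2\delta\|w-w^\circ\|_1$. Hence (7) gives $B(x)\le T(x)$ once $\delta\le\varepsilon_1/(4K)$, and so ${\rm MB}_j=T_j$.

**The closed-form bound.** Since $\lambda\|b^*\|_1=z^{*\top}a$,

$$
G_1=\max_{w\in\mathcal W_\delta}\sum_iw_i\Psi_i(a_i/w_i),\qquad\Psi_i(s):=\ell_i(z_i^*)+\ell_i^*(-s)+z_i^*s .
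$$

Because $\ell_i''>0$, the function $\Psi_i$ is finite and $C^2$ near $a_i$, and $\Psi_i(a_i)=\Psi_i'(a_i)=0$. So $q=1$ is admissible for small $\delta$, and $G_1=O(\delta^2)$. Therefore

$$
|x_{:j}^\top a|\le T_j\le{\rm CB}_j(1)\le|x_{:j}^\top a|+O(\delta). \tag{9}
$$

**The previous bound.** Let $A=\sum_i|z_i^*a_i|$ and $A_0=z^{*\top}a=\lambda\|b^*\|_1$, so that $0\le A_0\le A$. By Fenchel–Young,

$$
\rho_i\ge\max_\pm\frac{-qz_i^*a_i}{1\pm\delta}=\frac{q}{1-\delta^2}\bigl(\delta|z_i^*a_i|-z_i^*a_i\bigr).
$$

Hence

$$
\sum_i\rho_i+A_0\ge\frac{q(\delta A-\delta^2A_0)}{1-\delta^2}\ge\frac{q\delta A}{1+\delta}.
$$

Evaluating both maxima in $\widehat{\rm UB}_j$ at $w=\mathbf 1$ gives

$$
\widehat{\rm UB}_j(q)\ge q|x_{:j}^\top a|+\|x_{:j}\|\sqrt{2\nu q\delta A}. \tag{10}
$$

If $b^*\ne0$, then $A>0$. Comparing (9) and (10) for $q\ge1-\delta$ completes the proof. ∎

### A.6. Realizing a Polytope by a Regression Dataset

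Let $Q\subset\mathbb R^{N_0}$ be a nonempty bounded polytope given by rational inequalities. For $\bar w\in[1-\delta,1+\delta]^{N_0}$, define

$$
v^{(\bar w)}:=\operatorname*{argmin}_{v\in Q}\sum_i\frac{v_i^2}{\bar w_i}. \tag{11}
$$

**Lemma A.6.** *From $Q$, one can construct in polynomial time a squared-loss dataset with $\lambda=1$ and $n=4N_0+2$ such that, for every $w\in\mathcal W_\delta$,*

$$
u^{(w)}=\bigl(v^{(\bar w)},\,-v^{(\bar w)},\,1,\,-1,\,\mathbf 0_{2N_0}\bigr).
$$

*Here $\bar w_i$ is the harmonic mean of $w_i$ and $w_{N_0+i}$. Every $\bar w\in[1-\delta,1+\delta]^{N_0}$ arises from some $w\in\mathcal W_\delta$.*

*Proof.* For the last claim, take $w=(\bar w,\bar w,1,1,2\cdot\mathbf 1-\bar w,2\cdot\mathbf 1-\bar w)$.

Describe $\tilde Q=\{(v,-v):v\in Q\}$ by integer inequalities $c_k^\top\tilde v\le c_{k0}$. Choose $M>0$ of polynomial bit length that bounds all slacks $c_{k0}-c_k^\top\tilde v$ on $\tilde Q$. In blocks of sizes $2N_0,1,1,2N_0$, the feature columns and the response are

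$$
f_k=\Bigl(\frac{c_k}M,\,1-\frac{c_{k0}}M,\,0,\,\mathbf 0\Bigr),\quad f_+=(\mathbf 0,1,0,\mathbf 0),\quad f_-=(\mathbf 0,0,-1,\mathbf 0),\quad y=(\mathbf 0,Y,-Y,\mathbf 0),
$$

where $Y$ is chosen below.

Let $u$ be the vector in the statement, and let $\tilde v$ be its first $2N_0$ coordinates. Then $\mathbf 1^\top u=0$, $f_\pm^\top u=1$, and

$$
f_k^\top u=1-(c_{k0}-c_k^\top\tilde v)/M\in[0,1].
$$

So $u\in\mathcal F$.

The point $\tilde v$ minimizes $\sum_i\tilde v_i^2/(4w_i)$ over $\tilde Q$. Hence $(-\tilde v_i/(2w_i))_i=\sum_k\sigma_kc_k$ for some $\sigma\ge0$ supported on the tight inequalities. By Carathéodory's theorem, the vectors $c_k$ with $\sigma_k>0$ can be taken linearly independent. Cramer's rule then gives $\|\sigma\|_1\le2^{\rm poly}$, uniformly in $w$.

Give the intercept the value $0$, and give the columns the coefficients

$$
b_k=M\sigma_k,\qquad b_+=Y-\frac1{2w_{2N_0+1}}-\sum_k\sigma_k(M-c_{k0}),\qquad b_-=Y-\frac1{2w_{2N_0+2}} .
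$$

A single $Y$ of polynomial bit length makes $b_\pm\ge0$ for all $w$. The fitted values are $z_i=y_i-u_i/(2w_i)$, so $u_i=w_ig_i(z_i)$. All coefficients are nonnegative, and every column with a positive coefficient has inner product $1$ with $u$. Thus $z^\top u=\|b\|_1$, and (1) holds. ∎

### A.7. Proof of Optimality (Theorem 3.3)

**Constants.** Choose a rational $c'$ with $c<c'<C(\delta)$. Choose a finite set $Z$ and a map $W:Z\to\{1-\delta,1+\delta\}$ whose mean $\bar W$ is so close to $\sqrt{1-\delta^2}$ that

$$
c'':=\tfrac12\sqrt{(1+\delta)\omega_0}>c',\qquad\omega_0:=\omega(\bar W).
$$

Here $\omega$ is the function of Appendix A.4, and all expectations are uniform. Let $f=W/\bar W-1$. It has mean zero and standard deviation $\sigma_f>0$.

We have $\mathbb E[1/W]=1/\bar W+\omega_0$. Expanding the square of $1+tf=(1-t)+tW/\bar W$ therefore gives

$$
\mathbb E\bigl[(1+tf)^2/W\bigr]=1/\bar W+\omega_0(1-t)^2 . \tag{12}
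$$

Next fix a small $\varepsilon>0$, specified below, and take an instance from Lemma A.4. Let $I=V_2\times Z^{\Sigma_2}$ and $N=|I|$, which is linear in $|V_2|$. Taking disjoint copies of the instance, we may assume that $N$ exceeds any given constant. Put $\vartheta=\lceil\sqrt{(1+\delta)\omega_0N}\,\rceil$.

**The polytope.** Consider $s\in[0,1]$ together with nonnegative vectors $P_l\in\mathbb R^{\Sigma_1}$ for $l\in V_1$ and $P_m\in\mathbb R^{\Sigma_2}$ for $m\in V_2$. Require that each of these vectors sums to $s$ and that

$$
P_m(k)=\sum_{k'\in\pi_{lm}^{-1}(k)}P_l(k')\qquad\text{for all }(l,m)\in E,\ k\in\Sigma_2 .
$$

Define $h\in\mathbb R^I$ by $h_{(m,\eta)}=\sum_{k\in\Sigma_2}P_m(k)f(\eta_k)$. Let $Q$ be the set of all points

$$
v=\Bigl(\mathbf 1+h,\ \ (P_l/|V_1|)_{l\in V_1},\ \ \vartheta s\Bigr).
$$

The middle block has norm at most $1$. The functions $\eta\mapsto f(\eta_k)$ are orthogonal, so

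$$
\|h\|^2=\frac{\sigma_f^2N}{|V_2|}\sum_{m\in V_2}\|P_m\|^2 . \tag{13}
$$

Orthogonality also makes the rational affine map $(s,P)\mapsto v$ injective. Linear algebra therefore gives an inequality description of $Q$ in polynomial time. The choice $s=0$ shows that $Q$ is nonempty.

Apply Lemma A.6 to $Q$, and call the result the *reduced* dataset. Append one feature $x_{:j}$. It equals $\chi:=1/(2c'\lceil\sqrt N\rceil)$ at the instance carrying $\vartheta s$, equals $-\chi$ at the instance carrying $-\vartheta s$, and is zero elsewhere. Then $\|x_{:j}\|=\sqrt2\chi$, and every weighted dual solution $u$ of the reduced dataset satisfies $x_{:j}^\top u=2\chi\vartheta s$, where $s$ belongs to the minimizer in (11).

**Instances of value 1.** Let $(k_l),(k_m)$ satisfy all edges. In (11), give the coordinate $(m,\eta)$ the weight $W(\eta_{k_m})$. Give the middle block weight $1$ and the last coordinate weight $1+\delta$.

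The variables $f(\eta_k)$ with $k\ne k_m$ have mean zero and are independent of $\eta_{k_m}$. By (12) and $P_m(k_m)\le s\le1$,

$$
\mathbb E_\eta\frac{(1+h_{(m,\eta)})^2}{W(\eta_{k_m})}\ge\frac1{\bar W}+\omega_0\bigl(1-P_m(k_m)\bigr)^2\ge\frac1{\bar W}+\omega_0(1-s)^2 .
$$

So the objective in (11) is at least

$$
\psi(s):=\frac N{\bar W}+N\omega_0(1-s)^2+\frac{\vartheta^2s^2}{1+\delta}.
$$

Conversely, for every $s\in[0,1]$, putting mass $s$ on the satisfying labels is feasible and has objective at most $\psi(s)+1$.

The quadratic $\psi$ is minimized at some $s_0=\frac12+o(1)$ as $N\to\infty$, and $\psi(s)\ge\psi(s_0)+N\omega_0(s-s_0)^2$. The minimizer in (11) therefore has $s=\frac12+o(1)$. For large $N$,

$$
x_{:j}^\top u=2\chi\vartheta s=c''/c'+o(1)>1=\lambda .
$$

By Lemma A.6, these weights come from some $w\in\mathcal W_\delta$. If a minimizer for the full dataset at this $w$ had $b_j=0$, it would also be a minimizer for the reduced dataset. Its weighted dual solution would then be $u$, contradicting (1). Thus case 1 holds.

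**Instances of value at most $\varepsilon$.** Take any point of $Q$ with $s>0$, and label the vertices independently according to $P_l/s$ and $P_m/s$. The edge $(l,m)$ is satisfied with probability $\|P_m\|^2/s^2$. By bi-regularity, the average of $\|P_m\|^2$ over $V_2$ is at most $\varepsilon$. So (13) gives $\|h\|\le\sigma_f\sqrt{\varepsilon N}$. This also holds when $s=0$.

For arbitrary weights, compare the minimizer $v$ in (11) with the point of $Q$ that has $s=0$. This gives

$$
\frac{(\vartheta s)^2}{1+\delta}\le\frac{2\|h\|_1}{1-\delta}\le\frac{2\sigma_f\sqrt\varepsilon\,N}{1-\delta}.
$$

Hence, for a constant $K_3$ that depends only on $\delta$ and $\sigma_f$,

$$
\vartheta s\le K_3\varepsilon^{1/4}\sqrt N,\qquad\|v\|\le(1+K_3\varepsilon^{1/4})\sqrt N+1 .
$$

For small $\varepsilon$, it follows that $|x_{:j}^\top u|\le K_3\varepsilon^{1/4}/c'<1$ for all $w\in\mathcal W_\delta$. By (1), appending $x_{:j}$ changes none of the vectors $u^{(w)}$. Since $\|u\|\le\sqrt2(\|v\|+1)$,

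$$
T_j+c\|x_{:j}\|R\le\frac{K_3\varepsilon^{1/4}+c\bigl(1+K_3\varepsilon^{1/4}+2/\sqrt N\bigr)}{c'} .
$$

Because $c<c'$, the right-hand side is below $1=\lambda$ if $\varepsilon$ is small enough and $N$ is large enough. Thus case 2 holds.

The reduction runs in polynomial time, which proves the hardness claim. In case 1, we have $T_j=\lambda$ and no safe rule removes feature $j$. The remaining statements of the theorem follow. ∎

## B. Details of the Numerical Example

By (1), the development solution is $b^*=(1,0)^\top$, $b_0^*=0$, and $z^*=a=x_{:1}$. Thus $x_{:2}^\top a=3.2$, $\|x_{:2}\|=2$ and $A=4$, and (10) gives the first row of the table. The second row follows from $N_2=4+3.84\delta$ and $G_1=\delta^2/(1-\delta^2)$.

Let $w^\circ=(1+\delta,1-\delta,1-\delta,1+\delta)^\top$. Without feature 2, the development solution remains optimal at $w^\circ$, with $u=x_{:1}+\delta\xi$ and $x_{:2}^\top u=3.2+2.4\delta$. So feature 2 is needed for $\delta>1/3$, and $T_2\ge3.2+2.4\delta$ for $\delta\le1/3$.

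For the matching upper bound, take the certificate

$$
\mu=\tfrac65(1-\delta),\qquad p=\mu(0,2,-2,0)^\top,\qquad\gamma=(2-\tfrac35\delta,\,0)^\top,\qquad\gamma_0=0 .
$$

It lies in $\Theta$ because $X^\top p=\mu(4,0.8)^\top$ and $\mathbf 1^\top p=0$. By (3) with $x=x_{:2}$,

$$
\phi_1(s)=\phi_4(s)=\frac{\mu s}2,\qquad\phi_2(s)=\phi_3(s)=\frac s{2\mu}\Bigl(\frac\mu s-\frac{6\delta}5\Bigr)^2-3\mu .
$$

For $\delta\le1/3$, the first function is increasing and the second is decreasing on $[1-\delta,1+\delta]$. So $H$ is maximized at $w^\circ$, where it equals $8-2.4\delta-4\mu=3.2+2.4\delta$. Finally, (5) with $q=1$ gives $B(-x_{:2})<0$ in this range. Hence ${\rm MB}_2=T_2=3.2+2.4\delta$ for all $\delta\le1/3$.
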